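# A Stochastic Accelerated Proximal Gradient Method for Every Symmetric Lipschitz Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic methods for classification assume that the loss is a sum over the samples. Many models violate this assumption, among them ν-SVM and the maximum margin versions of Fisher's discriminant (MM-FDA) and of the minimax probability machine (MM-MPM). We show that it suffices for the loss to be convex, Lipschitz, and independent of the order of the samples within each class. For every such loss on $m$ samples, we give a stochastic accelerated proximal gradient method that uses the loss only through one Euclidean proximal step per iteration and reads $\tilde O(\sqrt m)$ samples per iteration on average. For normalized problems it reaches accuracy $\epsilon$ after $\tilde O(m+\sqrt m/\epsilon)$ sample accesses, or $\tilde O(m+\sqrt{m/\epsilon})$ with a strongly convex regularizer. The method also handles monotone symmetric functions of arbitrary convex Lipschitz sample losses. In that setting the first bound is optimal up to logarithmic factors, even for the plain average.

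**Keywords:** accelerated proximal gradient method, non-decomposable loss, variance reduction, majorization, risk measure

## 1. Introduction

Training a linear classifier on samples $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, usually means minimizing a loss of the margins plus a regularizer. Ito et al. (2017) gave a unified formulation of seven standard models and solved them all with one fast accelerated proximal gradient (FAPG) method. Their method computes a full gradient in every iteration. When the loss is a sum over the samples, accelerated stochastic methods need up to $\sqrt m$ times fewer passes over the data (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2017). Ito et al. observed that ν-SVM, MM-FDA and MM-MPM lack this structure, and left open how to relax the assumption.

In this paper, we show that symmetry can replace the sum structure. Suppose that the loss is convex, $D$-Lipschitz in the Euclidean norm, and unchanged when samples of the same class are permuted. Let $G$ bound the norms of the samples. Put $\chi=1+DGR/\epsilon$ for a domain of radius $R$, and $\chi=1+DG\sqrt{C/\epsilon}$ for the regularizer $\|w\|^2/(2C)$. Our method reaches accuracy $\epsilon$ in $\tilde O(\sqrt m\chi)$ iterations, which for $\chi\ge2$ is also the worst-case bound of FAPG. However, it reads the data only $\tilde O(\chi)$ times in total. As in FAPG, a change of model changes only a proximal step. The loss need not be smooth, monotone or homogeneous.

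Earlier stochastic methods for such losses either treat special families or give up part of the speed-up. For the conditional value-at-risk (CVaR), one auxiliary threshold restores a finite sum (Rockafellar and Uryasev, 2000). Levy et al. (2020) obtained $\tilde O(\epsilon^{-2})$ gradient evaluations for CVaR and $\tilde O(\epsilon^{-3})$ for $\chi^2$-balls. Carmon and Hausler (2022) obtained $\tilde O(m\epsilon^{-2/3}+\sqrt m/\epsilon)$ for divergence balls and $O(1/\epsilon)$-smooth sample losses. Mehta et al. (2024) proved linear convergence for general penalized uncertainty sets, but the coupling term in their bound has the same order as for a full gradient method. To our knowledge, the finite-sum rate was not known for general symmetric losses.

Our construction has four parts.

1. Majorization separates the loss from the data, leaving at most $2m$ constraints on sums of largest margins.
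2. Each constraint needs a threshold. We encode all thresholds in one vector of logarithmic norm.
3. Random buckets with capped weights keep the variance small even when the thresholds are wrong.
4. The constraint values are tracked by a martingale, whose errors acceleration does not amplify.

Several ingredients are borrowed. Reductions to sums of largest entries are classical (Marshall and Olkin, 1979; Kusuoka, 2001) and have been used for symmetric norms (Andoni et al., 2017). The encoding uses the dyadic tree from private counting (Dwork et al., 2010), and the stability of a single threshold was exploited by Carmon and Hausler (2022). Our estimators follow Johnson and Zhang (2013) and Nguyen et al. (2017), the mini-batch acceleration follows Nitanda (2014), and the outer loop follows Lin et al. (2015).

Section 2 fixes the setting. Section 3 builds the new formulation. Section 4 presents the method and proves the main results, Theorems 9 and 10. Section 5 treats specific models and optimality.

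## 2. Preliminaries

### 2.1 Symmetric Models

Let $m\ge2$, and let the classes $M_+,M_-$ partition $\{1,\dots,m\}$, with sizes $m_+,m_-$. One class may be empty. We write $\|\cdot\|$ for the Euclidean norm and consider

$$\min_w\ P(w):=\mathcal L(f(w))+g(w),\qquad f=(f_1,\dots,f_m),\tag{1}$$

under the following conditions.

1. $\mathcal L:\mathbb R^m\to\mathbb R$ is convex, $D$-Lipschitz, and invariant under permutations within $M_+$ and within $M_-$.
2. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. Either all $f_i$ are affine, or $\mathcal L$ is nondecreasing in each coordinate.
3. $g$ is proper, closed and convex.

Linear classification is the case $f_i(w)=y_ix_i^\top w$. Section 5.1 shows how to absorb the bias term.

For affine $f_i$, a *sample access* returns $f_i(w)$ and $\nabla f_i$, at cost $O(n)$. Otherwise it returns the value and gradient of the Moreau envelope

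$$f_i^{(L)}(w)=\min_{w'}\{f_i(w')+\tfrac L2\|w-w'\|^2\}$$

for a chosen $L>0$, which takes one proximal step on $f_i$. The envelope is convex, $G$-Lipschitz and $L$-smooth, and $f_i-G^2/(2L)\le f_i^{(L)}\le f_i$.

We assume exact real arithmetic and exact proximal steps. The notation $\tilde O$ hides powers of $\log(m\chi/\delta)$, where $\delta$ is the failure probability.

### 2.2 Smoothing and Acceleration

If $F$ is convex and $L$-smooth for a norm $|\cdot|$ with dual norm $|\cdot|_*$, then

$$\tfrac1{2L}|\nabla F(a)-\nabla F(b)|_*^2\le F(a)-F(b)-\langle\nabla F(b),a-b\rangle\le\tfrac L2|a-b|^2.\tag{2}$$

The function $\operatorname{smax}(q)=\mu\ln\sum_je^{q_j/\mu}$ is convex, nondecreasing and $(1/\mu)$-smooth for $\|\cdot\|_\infty$. Its gradient $p(q)$ is a probability vector.

Martingale differences $d_i$ in dimension at most $2m+1$ satisfy

$$\mathbb E\Big\|\sum_id_i\Big\|_\infty^2\le c_m\sum_i\mathbb E\|d_i\|_\infty^2,\qquad c_m=2e\ln(2m+1).\tag{3}$$

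Indeed, for $a=2\ln(2m+1)$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-smooth for $\|\cdot\|_a$, and $\|\cdot\|_\infty^2\le\|\cdot\|_a^2\le e\|\cdot\|_\infty^2$.

**Proposition 1 (Schmidt et al., 2011, Proposition 2, with zero smooth part)** *Let $F$ be proper, closed and convex with minimizer $u_F$. Let $\lambda>0$ and $\hat u^0=u^0$. Suppose that $u^k$ minimizes $F+\frac\lambda2\|\cdot-\hat u^{k-1}\|^2$ to within $\epsilon_0$, and that $\hat u^k=u^k+\frac{k-1}{k+2}(u^k-u^{k-1})$. Then, for $k\ge1$,*

$$F(u^k)-F(u_F)\le\frac{2\lambda}{(k+1)^2}\Bigg(\|u^0-u_F\|+2\sum_{i=1}^ki\sqrt{\frac{2\epsilon_0}\lambda}+\sqrt{2\sum_{i=1}^k\frac{i^2\epsilon_0}\lambda}\Bigg)^2.$$

## 3. New Formulation

We first minimize $P$ over a ball $\|w-w_0\|\le R$ with $w_0\in\operatorname{dom}g$. Translate $w_0$ to the origin, and divide $w$ by $R$, $f$ by $GR$, and $P$ by $DGR$. We may then assume

$$w_0=0,\qquad D=G=R=1,\qquad 0<\epsilon\le1.$$

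Let $w^*$ minimize $P$ on the unit ball, and put

$$h=\lceil\log_2m\rceil+1,\qquad\Gamma=2\sqrt h,\qquad\epsilon_1=\epsilon/(6\Gamma).$$

Note that $h\ge2$ and $h\ge1+\ln m$.

### 3.1 Majorization Formulation

Let $z^\downarrow$ be $z$ sorted in nonincreasing order within each class. Number the samples so that $f(0)^\downarrow=f(0)$. Let $\operatorname{top}_k$ denote the sum of the $k$ largest entries of a vector.

An *index* is a triple $j=(o,s,k)$ with $o\in\{+,-\}$, $s\in\{1,-1\}$ and $1\le k\le m_o$. If the $f_i$ are not all affine, we use only $s=1$. Let $E_j$ consist of the first $k$ elements of $M_o$ if $s=1$, and of the last $k$ if $s=-1$. Define

$$\rho_j(z,\zeta)=\frac1{\sqrt k}\Big(\operatorname{top}_k(sz_{M_o})-s\sum_{i\in E_j}\zeta_i\Big).$$

**Lemma 2** *For all $z,\zeta\in\mathbb R^m$, we have $\rho_j(z,z^\downarrow)=0$ and*

$$\mathcal L(z)\le\mathcal L(\zeta)+\Gamma\max\{0,\max_j\rho_j(z,\zeta)\}.$$

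**Proof** The first claim holds by definition. Take $a\in\partial\mathcal L(z)$, so that $\|a\|\le1$. The conjugate $\mathcal L^*$ has the same symmetry as $\mathcal L$. The rearrangement and Fenchel inequalities give

$$\mathcal L(z)=\langle a,z\rangle-\mathcal L^*(a)\le\langle a^\downarrow,z^\downarrow\rangle-\mathcal L^*(a^\downarrow)\le\mathcal L(\zeta)+\langle a^\downarrow,z^\downarrow-\zeta\rangle.$$

For each $(o,s)$, list the numbers $(sa_i)_+$, $i\in M_o$, as $b_1\ge\dots\ge b_{m_o}$, and put $b_{m_o+1}=0$. If $\mathcal L$ is nondecreasing, the lists with $s=-1$ vanish. Summation by parts yields

$$\langle a^\downarrow,z^\downarrow-\zeta\rangle=\sum_{o,s}\sum_k(b_k-b_{k+1})\sqrt k\,\rho_{(o,s,k)}(z,\zeta).$$

The coefficients are nonnegative. For each list they sum to $\sum_kb_k(\sqrt k-\sqrt{k-1})\le\sqrt h\,\|b\|$. There are at most four lists, and their squared norms sum to $\|a\|^2$. Hence all coefficients sum to at most $\Gamma$. ∎

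We can therefore apply $\mathcal L$ to a new variable $\zeta$ and penalize the $\rho_j$. The penalty is the same for all models.

### 3.2 Encoding the Thresholds

For $K=1,2,4,\dots,2^{h-1}$, the *layer* $(o,s,K)$ consists of the indices $(o,s,k)$ with $K/2<k\le K$. There are at most $4h$ layers. Fix one, and identify its indices with $k$.

For $i\in M_o$, put $\phi_i=sf_i$ in the affine case and $\phi_i=f_i^{(\sqrt K/\epsilon_1)}$ otherwise. In both cases $\phi_i$ is convex, 1-Lipschitz and $(\sqrt K/\epsilon_1)$-smooth, and

$$sf_i-\epsilon_1/\sqrt K\le\phi_i\le sf_i.\tag{4}$$

Rank the samples of $M_o$ by nonincreasing $\phi_i(0)$, and call $c_i=\lfloor\phi_i(0)/2\rfloor$ the *cell* of $i$. A *block* $I$ consists of all $k$ in the layer for which the sample of rank $k$ has a given cell $c$. For a nonempty block, define

$$A_I=\{i:c_i\ge c+2\},\qquad U_I=\{i:|c_i-c|\le1\},\qquad\kappa_I=\max I-|A_I|.$$

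For $k\in I$ put $k'=k-|A_I|$, so that $1\le k'\le\kappa_I\le\min\{K,|U_I|\}$. The number $\kappa_I$ counts the samples of rank at most $\max I$ in cells $c$ and $c+1$. Summing over the blocks of the layer therefore gives

$$\sum_I\kappa_I\le2\min\{K,m\},\qquad\sum_I|U_I|\le3m.\tag{5}$$

Let $\|w\|\le1$ and $k\in I$. The $k$-th largest value $\phi_{(k)}(w)$ is within 1 of $\phi_{(k)}(0)$, so it lies in $[2c-1,2c+3)$. At $w$, the samples in $A_I$ have values at least $2c+3$, and those outside $A_I\cup U_I$ have values below $2c-1$. Consequently

$$\operatorname{top}_k(\phi(w))-\sum_{i\in A_I}\phi_i(w)=\operatorname{top}_{k'}(\phi_{U_I}(w))=k'\theta+\sum_{i\in U_I}(\phi_i(w)-\theta)_+\tag{6}$$

at the threshold $\theta=\phi_{(k)}(w)$.

Number the elements of $I$ from 1 in increasing order. Introduce a vector $v_I$ with one coordinate for each dyadic interval of length $1,2,\dots,2^{h-1}$ that meets $\{1,\dots,|I|\}$. Let $\mathbf t_k$ be the indicator vector of the $h$ intervals containing the position of $k$. Collect the $v_I$ of all layers into $v$, and put

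$$\theta_j(v)=2c-1+\sqrt{K/\kappa_I}\,\langle\mathbf t_k,v_I\rangle.$$

**Lemma 3** *If $\|w\|\le1$, there is a $v$ with $\|v\|\le12h$ such that $\theta_j(v)=\phi_{(k)}(w)$ for every index $j$ in every layer.*

**Proof** The sequence $(\phi_{(k)}(w)-2c+1)/4$, $k\in I$, is nonincreasing and lies in $[0,1]$. It is thus a convex combination of indicators of prefixes, including the empty one. Each prefix is a disjoint union of at most $h$ dyadic intervals. Hence the sequence equals $\langle\mathbf t_k,a\rangle$ for some $a$ with $\|a\|^2\le h$. Take $v_I=4\sqrt{\kappa_I/K}\,a$. By (5), each layer contributes at most $32h$ to $\|v\|^2$, so $\|v\|^2\le128h^2$. ∎

The bound does not depend on the spread of the values $f_i(0)$. This is what will allow restarts on small balls.

### 3.3 Capped Buckets

If a threshold is too low, far more than $k$ terms of (6) can be active, and sampling them has a large variance. We therefore split $U_I$ into buckets and cap the weight of each bucket. Put

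$$\delta_1=\frac{\epsilon_1}{26h^{3/2}\sqrt m},\qquad\ell=\Big\lceil2+\ln\frac2{\delta_1}\Big\rceil,\qquad H=\Big\lceil\frac2{\delta_1}\ln\frac{4m^2}\delta\Big\rceil.$$

For each block, assign the elements of $U_I$ independently and uniformly to $\kappa_I$ buckets. Repeat this $H$ times independently, and let $\mathcal B_I$ be the list of all $H\kappa_I$ buckets.

**Lemma 4** *With probability at least $1-\delta/2$, every block $I$ and every $Z\subseteq U_I$ with $|Z|\le\kappa_I$ satisfy*

$$\frac1H\sum_{B\in\mathcal B_I}(|Z\cap B|-\ell)_+\le\delta_1\kappa_I.\tag{7}$$

**Proof** It suffices to treat $|Z|=\kappa_I$. Each load $X=|Z\cap B|$ is binomial with mean 1, so

$$\mathbb Ee^{(X-\ell)_+}\le1+e^{-\ell}e^{e-1}\le e^{\delta_1/2}.$$

Multinomial loads are negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative nondecreasing functions of distinct loads is at most the product of the expectations. By Markov's inequality, (7) fails with probability at most

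$$e^{-\delta_1\kappa_IH/2}\le(\delta/(4m^2))^{\kappa_I}.$$

Take a union bound over at most $m^{\kappa_I}$ sets and at most $2m$ blocks. ∎

From now on the buckets are fixed and satisfy (7). Let $\tau_I=\epsilon_1\sqrt K/(4\ell h\kappa_I)$. For $a\in\mathbb R^B$, define

$$\psi_I(a)=\max\Big\{\langle\pi,a\rangle+\tau_I\sum_{i\in B}\pi_i(1-\ln\pi_i)\ \Big|\ \pi\in[0,1]^B,\ \sum_i\pi_i\le\ell\Big\}.$$

The entropy term lies in $[0,2\ell h\tau_I]$ and is $(\tau_I/\ell)$-strongly concave for $\|\cdot\|_1$. Thus $\psi_I$ is convex and nondecreasing, and it is $\ell$-Lipschitz and $(\ell/\tau_I)$-smooth for $\|\cdot\|_\infty$.

### 3.4 The Smooth Surrogate

Our variable is $u=(w,d,v)$, where $\zeta=f(0)+\sqrt m\,d$. For an index $j$ in block $I$, define

$$Q_j(u)=\frac1{\sqrt k}\Big[k'\theta_j(v)-s\sum_{i\in E_j}\zeta_i+\sum_{i\in A_I}\phi_i(w)+\frac1H\sum_{B\in\mathcal B_I}\psi_I\big(\phi_B(w)-\theta_j(v)\mathbf 1\big)\Big].\tag{8}$$

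Add one more coordinate $Q_0=0$. The vector $Q$ then has at most $2m+1$ coordinates.

**Lemma 5** *Let $\|w\|\le1$. If $\|v\|\le12h$, then $Q_j(u)\ge\rho_j(f(w),\zeta)-2\epsilon_1$ for all indices $j$. For the $v$ of Lemma 3, also $Q_j(u)\le\rho_j(f(w),\zeta)+\epsilon_1$.*

**Proof** We have $\psi_I(a)\le\sum_i(a_i)_++2\ell h\tau_I$, and each $i\in U_I$ lies in exactly $H$ buckets. Since $2\ell h\tau_I\kappa_I/\sqrt k\le\epsilon_1$, the upper bound follows from (6) and (4).

For the lower bound, let $Z$ index the $k'$ largest entries of $\phi_{U_I}(w)$. In each bucket, take for $\pi$ the indicator of $\min\{\ell,|Z\cap B|\}$ elements of $Z\cap B$. By (7),

$$k'\theta_j+\frac1H\sum_B\psi_I(\phi_B-\theta_j\mathbf 1)\ge\operatorname{top}_{k'}(\phi_{U_I})-\delta_1\kappa_I\max_{i\in U_I}|\phi_i-\theta_j|.$$

The maximum is at most $6+12h^{3/2}\sqrt{K/\kappa_I}\le18h^{3/2}\sqrt{K/\kappa_I}$. After division by $\sqrt k$, the error is at most $26h^{3/2}\delta_1\sqrt{\kappa_I}\le\epsilon_1$. Now apply (6) and (4), which loses at most another $\epsilon_1$. ∎

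We estimate $Q$ as follows. In each layer, draw $i$ uniformly from $\{1,\dots,m\}$. Also draw at most one bucket $B$, each listed bucket of the layer having probability $1/(2mH)$. This is possible by (5). Let $\xi$ collect the draws of all layers. Define $Q^\xi$ by replacing the last two sums in (8), including the factor $1/H$, by

$$m\,1_{\{i\in A_I\}}\phi_i(w)\qquad\text{and}\qquad2m\,1_{\{B\in\mathcal B_I\}}\psi_I\big(\phi_B(w)-\theta_j(v)\mathbf 1\big).$$

Then $\mathbb EQ^\xi=Q$. By (5), one evaluation takes $O(h)$ sample accesses in expectation.

**Lemma 6** *Let $V=100m\ell^2h^2$. Each $Q_j^\xi$ is convex and $(V/\epsilon_1)$-smooth. For all $u,u'$ and $j$,*

$$\mathbb E\|\nabla Q_j^\xi(u)\|^2\le V,\qquad\mathbb E\|Q^\xi(u)-Q^\xi(u')\|_\infty^2\le V\|u-u'\|^2.\tag{9}$$

**Proof** Split $Q_j^\xi$ into an affine part, a sample part and a bucket part, all of which are convex. We use $K/k\le2$ throughout.

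The gradient of the affine part has squared norm at most $2h\kappa_I+m\le3mh$.

The sample part is $(\sqrt2m/\epsilon_1)$-smooth and $m\sqrt{2/K}$-Lipschitz. It vanishes on the whole layer unless $i$ has rank at most $K$, which has probability at most $K/m$. Within one layer, it therefore satisfies both bounds in (9) with constant $2m$.

For the bucket part, each argument $\phi_i(w)-\theta_j(v)$ has squared gradient norm at most $2hK/\kappa_I$. The smoothness constant is therefore at most

$$\frac{2m}{\sqrt k}\Big(\frac{\ell\sqrt K}{\epsilon_1}+\frac\ell{\tau_I}\cdot\frac{2hK}{\kappa_I}\Big)\le\frac{26m\ell^2h^2}{\epsilon_1}.$$

Block $I$ is drawn with probability $\kappa_I/(2m)$, so the second moment of the gradient is at most $8m\ell^2h$. By (5), the expected maximum squared difference over one layer is at most

$$\sum_I\frac{\kappa_I}{2m}\cdot\frac{8m^2\ell^2}K\Big(2\|w-w'\|^2+\frac{2hK}{\kappa_I}\|v_I-v_I'\|^2\Big)\le8m\ell^2h\|u-u'\|^2.$$

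Combining the three parts and the at most $4h$ layers gives the constant $3(3mh+8mh+32m\ell^2h^2)\le V$. ∎

Put $\mu=\epsilon_1/\ln(2m+1)$, $\sigma=\epsilon_1/(13h)^2$ and $\Lambda=2V/\mu$. The new formulation is

$$\min_uF(u):=\Phi(u)+r(u),\qquad\Phi(u)=\operatorname{smax}(Q(u)),\qquad r(u)=\frac{g(w)+\mathcal L(\zeta)}\Gamma+\frac\sigma2\|u\|^2,$$

where $r=+\infty$ unless $\|w\|\le1$ and $\|v\|\le12h$.

For every fixed vector $e$, the function $\operatorname{smax}(Q(\cdot)+e)$ is convex and $\Lambda$-smooth. Indeed, its gradient is $\sum_jp_j\nabla Q_j$, and by Lemma 6 the changes in $p$ and in the $\nabla Q_j$ each contribute at most $V/\mu$.

**Proposition 7** *The minimizer $u_F$ of $F$ satisfies $\|u_F\|\le39h$. If $F(u)\le F(u_F)+\epsilon_1$, then $P(w)\le P(w^*)+\epsilon$.*

**Proof** We have $\max_j q_j\le\operatorname{smax}(q)\le\max_j q_j+\epsilon_1$. Lemmas 2 and 5 give, on $\operatorname{dom}r$,

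$$F(u)\ge P(w)/\Gamma-2\epsilon_1+\tfrac\sigma2\|u\|^2.$$

Now take $w=w^*$, $\zeta=f(w^*)^\downarrow$ and $v$ from Lemma 3. Sorting is nonexpansive for $\|\cdot\|_\infty$, so $\|d\|\le1$ and this point has norm at most $13h$. Hence $F(u_F)\le P(w^*)/\Gamma+\frac52\epsilon_1$. Both claims follow by comparing the two inequalities. ∎

## 4. A Stochastic APG Method for Symmetric Models

### 4.1 Solving a Proximal Subproblem

Set

$$\eta=\frac1{2\sqrt m},\qquad\lambda=4\Lambda\eta^2=\frac\Lambda m,\qquad T=\lceil3/\eta\rceil,\qquad S=\lceil3200c_mT\rceil.$$

For a center $\hat u$, let $\hat r=r+\frac\lambda2\|\cdot-\hat u\|^2$. Let $u^*$ minimize $\Phi+\hat r$, and let $\Delta(u)$ be the optimality gap of $u$ in this subproblem. Each "avg" below is an average over $S$ fresh independent copies of $\xi$, and $\nabla Q^\xi$ is the Jacobian.

**Algorithm 1: One Epoch**

**Input:** $\bar u\in\operatorname{dom}r$. Compute $q^0=Q(\bar u)$ and $\nabla\Phi(\bar u)$ exactly. Set $\alpha^0=\beta^0=\gamma^0=\bar u$. For $t=0,\dots,T-1$:

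- **Step 1.** $g^t=\nabla\Phi(\bar u)+\operatorname{avg}\big[\nabla Q^\xi(\beta^t)^\top p(q^t)-\nabla Q^\xi(\bar u)^\top p(q^0)\big]$.
- **Step 2.** $\gamma^{t+1}=\operatorname{argmin}_u\big\{\langle g^t,u\rangle+\hat r(u)+\frac{\lambda(1-\eta)}{2\eta}\|u-\gamma^t\|^2\big\}$.
- **Step 3.** $\alpha^{t+1}=(1-\eta)\alpha^t+\eta\gamma^{t+1}$ and $\beta^{t+1}=(1-\eta)\alpha^{t+1}+\eta\gamma^{t+1}$.
- **Step 4.** $q^{t+1}=q^t+\operatorname{avg}\big[Q^\xi(\beta^{t+1})-Q^\xi(\beta^t)\big]$.

**Output:** $\alpha^T$.

Since $p$ is nonlinear, $g^t$ is a biased estimate of $\nabla\Phi(\beta^t)$. The proof treats it as an unbiased estimate for an objective that drifts slowly.

**Lemma 8** *Algorithm 1 satisfies $\mathbb E\Delta(\alpha^T)\le\frac12\Delta(\bar u)$.*

**Proof** The errors $e^t=q^t-Q(\beta^t)$ form a martingale with $e^0=0$. Put $\Phi_t=\operatorname{smax}(Q(\cdot)+e^t)$ and $F_t=\Phi_t+\hat r$. The noise $n^t=g^t-\nabla\Phi_t(\beta^t)$ has conditional mean zero. Define

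$$X_t=\mathbb E\big[F_t(\alpha^t)-F_t(u^*)+\tfrac\lambda2\|\gamma^t-u^*\|^2\big],$$

$$Y_t=\mathbb E\big[\Delta(\alpha^t)+\tfrac\lambda2\|\gamma^t-u^*\|^2\big],\qquad Z_t=\mathbb E\|e^t\|_\infty^2/\mu.$$

Let $Y=\max_{t\le T}Y_t$, which is finite because $\xi$ takes finitely many values.

*What the gap controls.* Let $p^*=p(Q(u^*))$ and

$$W(u)=\sum_jp_j^*\big[Q_j(u)-Q_j(u^*)-\langle\nabla Q_j(u^*),u-u^*\rangle\big]\ge0.$$

Use $-\nabla\Phi(u^*)\in\partial\hat r(u^*)$, the strong convexity of $\hat r$, and (2) for smax. This gives

$$\Delta(u)\ge\tfrac\lambda2\|u-u^*\|^2+W(u)+\tfrac\mu2\|p(Q(u))-p^*\|_1^2.\tag{10}$$

In particular, $X_0=Y_0\le2\Delta(\bar u)$. Moreover, $\alpha^t$ and $\gamma^t$ have mean squared distance at most $2Y/\lambda$ from $u^*$. By (2), Young's inequality and (10),

$$F_t(u)-F_t(u^*)\ge\Delta(u)+\langle p(Q(u))-p^*,e^t\rangle-\frac{\|e^t\|_\infty^2}{2\mu}\ge\frac{\Delta(u)}2-\frac{3\|e^t\|_\infty^2}{2\mu}.$$

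Therefore

$$Y_t\le2X_t+3Z_t.\tag{11}$$

*One iteration.* Write $a=\gamma^{t+1}-\gamma^t$, so that $\alpha^{t+1}=\beta^t+\eta a$. Smoothness and convexity give

$$\Phi_t(\alpha^{t+1})\le(1-\eta)\Phi_t(\alpha^t)+\eta\Phi_t(u^*)+\eta\langle\nabla\Phi_t(\beta^t),\gamma^{t+1}-u^*\rangle+\tfrac{\Lambda\eta^2}2\|a\|^2.$$

The objective of Step 2 is $(\lambda/\eta)$-strongly convex, so

$$\eta\big[\langle g^t,\gamma^{t+1}-u^*\rangle+\hat r(\gamma^{t+1})-\hat r(u^*)\big]\le\tfrac{\lambda(1-\eta)}2\big(\|\gamma^t-u^*\|^2-\|a\|^2\big)-\tfrac\lambda2\|\gamma^{t+1}-u^*\|^2.$$

Add these inequalities and use the convexity of $\hat r$. Since $\lambda(1-\eta)\ge2\Lambda\eta^2$, the terms involving $n^t$ or $a$ total at most

$$-\eta\langle n^t,\gamma^t-u^*\rangle-\eta\langle n^t,a\rangle-\tfrac{\Lambda\eta^2}2\|a\|^2\le-\eta\langle n^t,\gamma^t-u^*\rangle+\tfrac1{2\Lambda}\|n^t\|^2.$$

The remaining inner product has mean zero.

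Step 4 then replaces $\Phi_t$ by $\Phi_{t+1}$. By (2), this raises the expected value at $\alpha^{t+1}$ by at most $\mathbb E\|e^{t+1}-e^t\|_\infty^2/(2\mu)$. By Jensen's inequality, it does not lower the expected value at $u^*$. Thus

$$X_{t+1}\le(1-\eta)X_t+\frac{\mathbb E\|n^t\|^2}{2\Lambda}+\frac{\mathbb E\|e^{t+1}-e^t\|_\infty^2}{2\mu}.\tag{12}$$

*The tracking error.* We have $\beta^{t+1}-\beta^t=\eta(2\gamma^{t+1}-\alpha^{t+1}-\gamma^t)$ and $\beta^t-\alpha^t=\eta(\gamma^t-\alpha^t)$. Hence

$$\Lambda\,\mathbb E\|\beta^{t+1}-\beta^t\|^2\le8Y,\qquad\Lambda\,\mathbb E\|\beta^t-\alpha^t\|^2\le2Y.\tag{13}$$

By (9), each of the $S$ centered summands in Step 4 has conditional second moment at most $4V\|\beta^{t+1}-\beta^t\|^2/S^2$ in $\|\cdot\|_\infty$. Apply (3) to the summands of one iteration, and then to those of all iterations. We obtain

$$\frac{\mathbb E\|e^{t+1}-e^t\|_\infty^2}\mu\le\frac{16c_mY}S\le\frac Y{200T},\qquad Z_t\le\frac Y{200}.\tag{14}$$

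*The gradient noise.* Write $J=(\nabla Q^\xi)^\top$. A summand of Step 1 equals

$$J(\beta^t)(p(q^t)-p^*)+[J(\beta^t)-J(\alpha^t)]p^*+[J(\alpha^t)-J(u^*)]p^*+[J(u^*)-J(\bar u)]p^*+J(\bar u)(p^*-p(q^0)).$$

The function $\langle p^*,Q^\xi\rangle$ is convex and $(\Lambda/2)$-smooth. By (9), (2) and (10), the conditional second moments of the five terms are at most

$$V\|p(q^t)-p^*\|_1^2,\qquad\tfrac{\Lambda^2}4\|\beta^t-\alpha^t\|^2,\qquad\Lambda\Delta(\alpha^t),\qquad\Lambda\Delta(\bar u),\qquad\Lambda\Delta(\bar u).$$

For the first term we use

$$\|p(q^t)-p^*\|_1\le\frac{\|e^t\|_\infty+\sqrt V\|\beta^t-\alpha^t\|}\mu+\sqrt{2\Delta(\alpha^t)/\mu}.$$

Together with (13), (14) and $c_m\ge5$, these bounds give

$$\frac{\mathbb E\|n^t\|^2}\Lambda\le\frac{40(Y+Z_t)}S\le\frac Y{200T}.$$

*Conclusion.* Now (12) yields $X_t\le(1-\eta)^tY_0+Y/200$. By (11) and (14),

$$Y_t\le2(1-\eta)^tY_0+Y/40.$$

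Maximizing over $t$ shows that $Y\le3Y_0$. Hence $Y_T\le(2e^{-3}+3/40)Y_0\le Y_0/4\le\Delta(\bar u)/2$. ∎

### 4.2 Cost of an Epoch

An epoch has $T=O(\sqrt m)$ iterations and draws $2ST=\tilde O(m)$ copies of $\xi$. The exact computation at $\bar u$ takes two passes per layer, one for the values and one for the gradient. The expected number of sample accesses is therefore $\tilde O(m)$.

Step 2 splits into a proximal step for $g$ on a ball, a proximal step for $\mathcal L$, and a projection of $v$ onto a ball. The vector $v$ has $\tilde O(m)$ coordinates.

It remains to evaluate the bucket terms. The maximizer in $\psi_I(a-\theta\mathbf 1)$ is

$$\pi_i(\theta)=\min\big\{1,\exp\big((a_i-\max\{\theta,\theta_B\})/\tau_I\big)\big\}.$$

Here $\theta_B=-\infty$ if $|B|\le\ell$. Otherwise $\theta_B$ solves $\sum_i\min\{1,e^{(a_i-\theta_B)/\tau_I}\}=\ell$ and is found by sorting. The maximum value is

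$$\ell(\theta_B-\theta)_++\sum_{i\in B}\big[(a_i-\max\{\theta,\theta_B\})_++\tau_I\pi_i(\theta)\big].$$

As a function of $\theta$, each summand and each $\pi_i$ has at most three pieces, all in the span of $1$, $\theta$ and $e^{-\theta/\tau_I}$. Sort the breakpoints together with the thresholds of the block. Prefix sums then give the values and $\theta$-derivatives at all thresholds, as well as the coefficient $\sum_{j\in I}p_j\pi_i(\theta_j)/\sqrt k$ of each $\nabla\phi_i$. The sums over the nested sets $A_I$ and $E_j$ are also prefix sums.

Apart from $O(n)$ operations per sample access, an iteration thus costs $\tilde O(m+n)$ in expectation, and the computation at $\bar u$ costs $\tilde O(mH)=\tilde O(m^{3/2}/\epsilon)$.

### 4.3 Convergence Analysis

Put

$$R_1=39h+5,\qquad N=\big\lceil R_1\sqrt{2\lambda/\epsilon_1}\big\rceil,\qquad\epsilon_0=\lambda/N^4,\qquad\varrho=2R_1\sqrt{\lambda/\sigma}.$$

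**Algorithm 2: Stochastic APG for Symmetric Losses**

Build the surrogate of Section 3 and set $u^0=\hat u^0=0$. For $k=1,\dots,N$, work on the subproblem with center $\hat u^{k-1}$:

- **Step 1.** Take one exact proximal gradient step of size $1/\Lambda$ from $u^{k-1}$.
- **Step 2.** From the resulting point, run Algorithm 1 successively $\lceil\log_2(16\Lambda\varrho^2N/(\epsilon_0\delta))\rceil$ times. Call the result $u^k$.
- **Step 3.** Set $\hat u^k=u^k+\frac{k-1}{k+2}(u^k-u^{k-1})$.

**Output:** the $w$-part of $u^N$.

We state the main result in the original scaling.

**Theorem 9** *Consider (1) under conditions 1–3. Let $w_0\in\operatorname{dom}g$, $R,\epsilon>0$, $\delta\in(0,1)$ and $\chi=1+DGR/\epsilon$. With probability at least $1-\delta$, Algorithm 2 returns $\hat w$ with*

$$P(\hat w)\le\min_{\|w-w_0\|\le R}P(w)+\epsilon.$$

*It uses*

1. *$\tilde O(m\chi)$ sample accesses in expectation;*
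2. *$\tilde O(\sqrt m\chi)$ iterations, each with one Euclidean proximal step for $\mathcal L$ and one for $g$ restricted to the ball;*
3. *$\tilde O(mn\chi+m^{3/2}\chi^2)$ further arithmetic operations in expectation.*

**Proof** Normalize as in Section 3. If the normalized accuracy exceeds 1, replace it by 1. Condition on the event of Lemma 4.

Suppose that the first $k-1$ subproblems were solved to within $\epsilon_0$. Propositions 1 and 7 give

$$F(u^i)-F(u_F)\le2\lambda R_1^2/(i+1)^2\qquad(1\le i<k).\tag{15}$$

Since $F$ is $\sigma$-strongly convex, $\|u^i-u_F\|\le\varrho$. This also holds for $i=0$, because $\lambda\ge\sigma$. Hence $\|\hat u^{k-1}-u_F\|\le3\varrho$.

The proximal map of $F$ is nonexpansive and fixes $u_F$. The solution of the $k$-th subproblem is therefore within $4\varrho$ of $u^{k-1}$. A proximal gradient step from a point $u$ has gap at most $\frac\Lambda2\|u-u^*\|^2$ (Beck and Teboulle, 2009, Theorem 3.1). So the gap after Step 1 is at most $8\Lambda\varrho^2$. By Lemma 8 and Markov's inequality, $u^k$ has gap above $\epsilon_0$ with probability at most $\delta/(2N)$.

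The total failure probability is thus at most $\delta$. On success, (15) holds for $i=N$ and gives $F(u^N)\le F(u_F)+\epsilon_1$. Proposition 7 proves the accuracy claim.

Finally, $\lambda=2V/(m\mu)=\tilde O(\chi)$, so $N=\tilde O(\chi)$ and there are $\tilde O(\chi)$ epochs. Building the surrogate takes $O(h)$ passes and $\tilde O(mH)$ operations. The remaining costs follow from Section 4.2. ∎

Restarting gives a faster rate for strongly convex regularizers.

**Theorem 10** *Suppose also that $g$ is $(1/C)$-strongly convex with known minimizer. With probability at least $1-\delta$, an $\epsilon$-minimizer of $P$ is found within the bounds of Theorem 9, with $\chi=1+DG\sqrt{C/\epsilon}$.*

**Proof** The function $\mathcal L\circ f$ is convex and $\sqrt mDG$-Lipschitz. Hence the minimizer of $g$ has gap at most $CmD^2G^2/2$ in (1).

A point with gap at most $a>\epsilon$ is within $\sqrt{2Ca}$ of the minimizer of $P$. Apply Theorem 9 around this point, with this radius and accuracy $a/2$. The parameter of that call is $1+2DG\sqrt{2C/a}\le3\chi$. After $O(\log(m\chi))$ calls the gap is at most $\epsilon$. Divide $\delta$ equally among the calls. ∎

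## 5. Relation to Existing Models and Methods

### 5.1 Binary Classification Models

Take $f_i(w)=y_ix_i^\top w$ and $G=\max_i\|x_i\|$. To include an unregularized bias, replace $\mathcal L$ by

$$\bar{\mathcal L}(z)=\inf_b\mathcal L(z-by),$$

which we assume finite. This function is convex, $D$-Lipschitz and symmetric within classes, so the bounds are unchanged. The bias is recovered from one more pass and a one-dimensional minimization.

The conjugate of $\bar{\mathcal L}$ is $\mathcal L^*$ restricted to $\{\alpha:\alpha^\top y=0\}$. By Moreau's decomposition, the proximal step for C-SVM and ν-SVM is therefore the projection already used in FAPG.

Table 1 lists valid constants $D$. There $\bar z_o$ and $\operatorname{sd}_o$ are the empirical mean and standard deviation of $z$ on class $o$, and $m_0=\min\{m_+,m_-\}$.

| Model | $\mathcal L(z)$ | $D$ |
|---|---|---|
| C-SVM, logistic regression | sum of 1-Lipschitz terms | $\sqrt m$ |
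| Distance weighted discrimination | sum of $1/(m\nu)$-Lipschitz terms | $1/(\nu\sqrt m)$ |
| ν-SVM | CVaR of $-z$ at level $\nu$ | $1/\sqrt{m\nu}$ |
| MM-FDA | $-\bar z_+-\bar z_-+\kappa(\operatorname{sd}_+^2+\operatorname{sd}_-^2)^{1/2}$ | $(1+\kappa)\sqrt{2/m_0}$ |
| MM-MPM | $-\bar z_+-\bar z_-+\kappa(\operatorname{sd}_++\operatorname{sd}_-)$ | $(1+\kappa)\sqrt{2/m_0}$ |
| Pairwise ranking | mean of $(1-z_i-z_j)_+$ over $M_+\times M_-$ | $\sqrt{2/m_0}$ |

*Table 1: Examples of symmetric losses.*

The $\ell_2$-SVM loss $\|(\mathbf 1-z)_+\|^2$ is not Lipschitz. Replace it by its infimal convolution with $D\|\cdot\|$, where $D=2\sqrt{m+\epsilon}$. The new loss is a lower bound, and it agrees with the old one wherever it is at most $m+\epsilon$. The objective equals $m$ at the origin, so every $\epsilon$-solution of the new problem is one for the old problem.

Theorems 9 and 10 thus cover all seven models of Ito et al. (2017). For the $\ell_2$-regularized dual in sample form, their bound is $\tilde O(D\|\tilde X\|_2\sqrt{C/\epsilon})$ passes, where $\tilde X=[y_1x_1,\dots,y_mx_m]$. Theorem 10 replaces the spectral norm $\|\tilde X\|_2\in[G,\sqrt mG]$ by $G$, apart from $\tilde O(1)$ additional passes. If the proximal steps cost $\tilde O(m+n)$ and $n\ge\sqrt m\chi$, the total running time is $\tilde O(mn\chi)$. This is the bound of accelerated dual coordinate ascent for Lipschitz sums.

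### 5.2 Optimality

Woodworth and Srebro (2016, Theorem 5) considered the average of $m$ convex $G$-Lipschitz functions on a ball of radius $R$, with value, gradient and proximal oracles. For $\epsilon<GR/(10\sqrt m)$ and sufficiently high dimension, every randomized algorithm needs $\Omega(m+\sqrt mGR/\epsilon)$ queries to reach expected error below $\epsilon$.

The average has $D=1/\sqrt m$, so Theorem 9 matches this bound up to logarithmic factors. Our method fits their oracle because it queries only points of the ball. At such points, their constrained envelope equals the envelope of the $G$-Lipschitz extension of $f_i$. The lower bound concerns general convex $f_i$, and we do not claim one for the affine case.

Every monotone symmetric convex loss with $D=O(1/\sqrt m)$ therefore admits the optimal rate of the average. One example is the worst-case loss over a $\chi^2$-ball of constant radius. With $G=R=1$ and $\epsilon=m^{-1/2}$, we need $\tilde O(m)$ accesses, while the bounds of Carmon and Hausler (2022) and Levy et al. (2020) are $\tilde O(m^{4/3})$ and $\tilde O(m^{3/2})$. Those methods use gradient queries rather than proximal ones. For linear predictors, a proximal query adds only a one-dimensional problem.

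## 6. Conclusion

For Lipschitz losses, the speed-up of accelerated stochastic methods does not require a sum over the samples. Symmetry within each class suffices, and one algorithm covers all such losses through their Euclidean proximal steps.

The results are theoretical. The constants and logarithmic factors are large, and we have not tested the method numerically. It remains to remove the term $m^{3/2}\chi^2$, which comes from the bucket lists, and to find a parameter-free version suitable for practice.
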